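# Polynomial Rates for Breiman's Random Forest with Random Linear Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polynomial convergence rates for greedy random forests require a modified algorithm, or assumptions that make its splits behave well. This article studies Breiman's Forest-RC, in which every node maximizes the CART criterion over a few random linear combinations of all the covariates. We prove a polynomial rate for every $s$-Hölder regression function, $0<s\le1$, and every distribution of bounded covariates in $\mathbb R^d$ and bounded responses. Up to logarithmic factors, the mean squared error is at most $n^{-s/(d+2s)}$ with a suitable minimum leaf size. With cost-complexity pruning it is at most $n^{-s/(d+s)}$, without knowledge of $s$. Both exponents are within a factor of two of the minimax exponent in every dimension. The splits may be arbitrarily unbalanced, the same responses choose the splits and estimate the leaf values, and the bootstrap is allowed.

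## 1 Introduction

A random forest (Breiman, 2001) averages decision trees that are grown greedily. Each node receives a few random features and takes the split that most reduces the squared error. In Forest-RI the features are coordinates, and in Forest-RC they are random linear combinations of coordinates. The cells depend on the responses, which makes both versions hard to analyze (Biau and Scornet, 2016). To our knowledge, it has remained open whether either converges at a polynomial rate over a classical smoothness class.

For the greedy rule itself, the general results give consistency or logarithmic rates. Scornet et al. (2015) proved consistency for additive models, and Klusowski and Tian (2024) obtained the rate $1/\log n$ for them. For oblique trees, Zhan et al. (2022) proved consistency. The closest work to ours is that of Cattaneo et al. (2024), who bounded the excess training error for sums of ridge functions by a multiple of the inverse depth. This again gives a logarithmic rate, and their polynomial rates need further assumptions on the fitted tree, including its node sizes. Chi et al. (2022) and Mazumder and Wang (2023) obtained polynomial rates by assuming that every cell has a split that removes a fixed fraction of its variance.

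Other studies change the algorithm. Wager and Athey (2018) force every split to be balanced and use separate responses for the leaves. Bettinger et al. (2026) constrain the shapes of the cells. Kpotufe (2009), Mourtada et al. (2020) and O'Reilly and Tran (2021) use splits that ignore the responses. These changes matter, since CART often cuts near the edge of a cell (Ishwaran, 2015), and this can rule out polynomial rates in the uniform norm (Cattaneo et al., 2022).

### 1.1 Our contributions

We answer the question affirmatively for Forest-RC with combinations of all the covariates. The exponent has the optimal order in both $s$ and $d$. We need no density, balance, honesty or impurity-decrease assumption. For supports of low box-counting dimension, we also obtain an exponent that does not depend on $d$.

The proof compares two speeds. An energy distance shows that greedy splits reduce the error at a speed determined by the size of the cell. A bound on random caps of convex bodies shows that thin cells multiply more slowly than this. Hence the error becomes small on a subtree with only polynomially many leaves, although that subtree may be very deep.

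Section 2 describes the algorithm and the subtree. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Section A of the Supplementary Material.

## 2 Methodology

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge3$, be independent copies of $(X,Y)$, and let $f(x)=\mathbb E[Y\mid X=x]$. Write $\|\cdot\|$ for the $L^2(P_X)$ norm, $B$ for the Euclidean unit ball, $\sigma$ for the uniform probability measure on the sphere, and $\Lambda=\log n$.

Each tree uses a *working sample* $(X_i^*,Y_i^*)_{i\le n}$, which is either the original sample or a bootstrap sample. Points are counted with multiplicity. The training error of a function $u$ is
$$R(u)=\frac1n\sum_i\big(Y_i^*-u(X_i^*)\big)^2 .$$
We identify a node with its closed convex cell $A$. The root is a ball $K$ containing the support of $X$. Let $\mu(A)$ be the fraction of the working sample in $A$, and let $\bar Y_A$ be its mean response.

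Given integers $m\ge1$ and $1\le k\le n$, a node is processed as follows.

1. Draw $m$ independent random unit vectors.
2. For each such $\theta$, consider the splits $\{\theta^\top x\le t\}$ with $t$ midway between consecutive distinct projected sample points. A split is *admissible* if it leaves at least $k$ points on each side.
3. Make the admissible split with the largest decrease $G(A)$ in training error. If there is none, $A$ is a leaf and predicts $\bar Y_A$.

Let $\hat f_k$ be the average of any number of such trees. We also consider the cost-complexity pruning of Breiman et al. (1984). Here each tree is grown with $k=1$ and replaced by the pruned subtree that minimizes
$$\text{training error}+\lambda\cdot(\text{number of leaves}),\qquad \lambda=\Lambda^3/n .$$
Let $\hat f_{\rm pr}$ be the average of any number of pruned trees.

### 2.1 The CART criterion and energy distance

The residuals at $A$ define a signed measure of total mass zero, together with its projected distribution functions:
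$$\nu_A=\frac1n\sum_{X_i^*\in A}(Y_i^*-\bar Y_A)\,\delta_{X_i^*},\qquad F_\theta(t)=\nu_A\{x:\theta^\top x\le t\}.$$
The split $(\theta,t)$, with children $A^-$ and $A^+$, decreases the training error by
$$F_\theta(t)^2\Big(\frac1{\mu(A^-)}+\frac1{\mu(A^+)}\Big)\ \ge\ \frac{4F_\theta(t)^2}{\mu(A)}.\tag{1}$$
Averaging over projections gives a multiple of the energy distance between the positive and negative residuals (Baringhaus and Franz, 2004; Székely and Rizzo, 2013):
$$\mathcal E(A)=\iint F_\theta(t)^2\,dt\,d\sigma(\theta)=c_d\int\frac{|\hat\nu_A(z)|^2}{|z|^{d+1}}\,dz .\tag{2}$$
The second equality follows from $\hat F_\theta(\tau)=\hat\nu_A(\tau\theta)/(i\tau)$, Plancherel's theorem and polar coordinates. Two examples show the use and the limits of this quantity.

**Example 1:** Let $X$ be uniform on a small axis-parallel square centered at the origin, and let $f(x)=\frac12+x_1x_2$. At the population level, no coordinate split of the root reduces the error. By (2), a random direction does so with positive probability.

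**Example 2:** A cap of depth $h$ of the unit ball has diameter of order $\sqrt h$. Unbalanced splits can therefore create cells that are much longer than they are thick, whichever direction is drawn.

Thus (2) guarantees progress, but only after a depth that is polynomial in the inverse accuracy. A tree of that depth could have exponentially many leaves. Example 2 shows that we cannot count them by treating the cells as round.

### 2.2 A stopped subtree

For a compact set $Z$, put $V_r(Z)=r^{-d}\operatorname{vol}(Z+rB)$. This is comparable to the covering number of $Z$ at radius $r$. Fix a resolution $\rho\in[1/n,1]$, and define
$$\beta(A)=\frac{c_0\,\rho}{\Lambda^2V_\rho(A)},\qquad \Pi(A)=\prod_{A_0\text{ a strict ancestor of }A}\big(1+\beta(A_0)\big).\tag{3}$$
The constant $c_0$ comes from Lemma 4, and is small enough that $\beta\le1$.

Starting at the root, stop at a node $A$ as soon as one of the following holds:

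- (i) its sample points have diameter at most $\rho$;
- (ii) all but at most $2k$ of its sample points coincide;
- (iii) $\Pi(A)\ge n$.

The other nodes reached are called *active*. Almost surely, distinct points have distinct projections, so the failure of (ii) guarantees an admissible split. We therefore obtain a pruned subtree $\mathcal S$ of the fitted tree. Let $N$ be its number of leaves. The subtree is used only in the analysis.

## 3 Rates of Convergence

We make the following assumptions.

**A1.** $d\ge2$, the ball $K$ has diameter $1$, and $Y\in[0,1]$.

**A2.** The directions are i.i.d., independent of the working sample, and have a density with respect to $\sigma$ that lies in $[1/a,a]$ for some $a\ge1$.

After a change of units, A1 only requires bounded variables. In particular, the law of $X$ may have atoms or be singular. A2 holds for normalized Gaussian vectors, and for Breiman's choice of independent coefficients uniform on $[-1,1]$. Throughout, $c$ and $C$ are positive constants that depend only on $d$, $m$ and $a$, and $p=(d+9)/2$.

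**Theorem 3.1.** *Suppose A1 and A2 hold. For every working sample, every $k$ and every $\rho\in[1/n,1]$, the expectation of $N$ over the directions is at most $CN_\rho$, where $N_\rho=\rho^{-2d}\Lambda^{pd}$.*

Theorem 3.1 uses only the randomness of the directions. The CART criterion then ensures that this small subtree fits the data. For $0<s\le1$ and $L>0$, let $\mathcal H(s,L)$ be the class of functions $g:\mathbb R^d\to[0,1]$ with $|g(x)-g(y)|\le L|x-y|^s$.

**Theorem 3.2.** *Suppose A1 and A2 hold. For every $g\in\mathcal H(s,L)$ and every $\rho\in[1/n,1]$,*

*(a)* $\ \mathbb E\|\hat f_k-f\|^2\le C\Big(\|g-f\|^2+L^2\rho^{2s}+\dfrac{\Lambda^2kN_\rho}{n}+\dfrac{\Lambda^2}{k}\Big)$;

*(b)* $\ \mathbb E\|\hat f_{\rm pr}-f\|^2\le C\Big(\|g-f\|^2+L^2\rho^{2s}+\dfrac{\Lambda^3N_\rho}{n}\Big)$.

These inequalities assume no smoothness of $f$. Taking $g=f$ gives our main result.

**Theorem 3.3.** *Suppose A1 and A2 hold, and $f\in\mathcal H(s,L)$.*

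*(a) If $k=\lceil n^{s/(d+2s)}\rceil$, then $\mathbb E\|\hat f_k-f\|^2\le C(1+L^2)\Lambda^{p}\,n^{-s/(d+2s)}$.*

*(b) $\mathbb E\|\hat f_{\rm pr}-f\|^2\le C(1+L^2)\Lambda^{p}\,n^{-s/(d+s)}$.*

For binary responses, the CART criterion is equivalent to the Gini criterion. Thresholding the forest at $1/2$ then gives an excess misclassification probability of at most twice the square root of these bounds.

### 3.1 Supports of low dimension

Suppose $X$ lies in an affine subspace of dimension $d'\ge2$. The normalized projections of the directions satisfy A2 in that subspace, so Theorem 3.3 holds with $d'$ in place of $d$. For curved or fractal supports, we assume the following.

**A3.** There are $M\ge1$ and $d_0\in[1,d]$ such that, for every $r\in(0,1]$, the support of $X$ is covered by at most $Mr^{-d_0}$ balls of radius $r$.

**Theorem 3.4.** *Suppose A1–A3 hold and $f\in\mathcal H(s,L)$. Put $q=2d_0^2+5d_0+1$. With $C$ also depending on $M$:*

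*(a) if $k=\lceil n^{2s/(q+4s)}\rceil$, then $\mathbb E\|\hat f_k-f\|^2\le C(1+L^2)\Lambda^3n^{-2s/(q+4s)}$;*

*(b) $\mathbb E\|\hat f_{\rm pr}-f\|^2\le C(1+L^2)\Lambda^3n^{-2s/(q+2s)}$.*

The ambient dimension now enters only through the constant. The pruned forest needs no knowledge of $s$, $L$, $M$ or $d_0$.

### 3.2 Comparison with the minimax rate

No estimator converges faster than $n^{-2s/(d+2s)}$ uniformly over the class in Theorem 3.3 (Stone, 1982). Up to logarithms, the bound in Theorem 3.3(a) is the square root of this rate, and the bound in Theorem 3.3(b) is the minimax rate for dimension $2d$. The worst-case exponent of Forest-RC is therefore determined to within a factor of two, for all $s\le1$ and $d\ge2$.

## 4 Concluding Remarks

We have shown that dense random directions suffice for a greedy forest to converge at a polynomial rate, with no restriction on the balance of its splits.

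We do not know whether the factor of two in the exponent can be removed, or whether $q$ in Theorem 3.4 can be made linear in $d_0$. Our constants grow rapidly with $d$. The results do not cover sparse combinations, such as those of Forest-RI, or unpruned trees with bounded leaf size.

## References

Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.*, 88.

Bettinger, J., Portier, F., and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

Biau, G. and Scornet, E. (2016). A random forest guided tour. *TEST*, 25.

Breiman, L. (2001). Random forests. *Machine Learning*, 45.

Breiman, L., Friedman, J., Olshen, R., and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Cattaneo, M., Chandak, R., and Klusowski, J. (2024). Convergence rates of oblique regression trees for flexible function libraries. *Ann. Statist.*, 52.

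Cattaneo, M., Klusowski, J., and Tian, P. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Chi, C.-M., Vossler, P., Fan, Y., and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.*, 50.

Dasgupta, S. and Freund, Y. (2008). Random projection trees and low dimensional manifolds. In *STOC*.

Gerber, P., Jiang, T., Polyanskiy, Y., and Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning*, 99.

Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 16.

Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.*, 119.

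Kpotufe, S. (2009). Escaping the curse of dimensionality with a tree-based regressor. In *COLT*.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. In *NeurIPS*.

Mourtada, J., Gaïffas, S., and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.*, 48.

O'Reilly, E. and Tran, N. M. (2021). Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541.

Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. *Ann. Statist.*, 43.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10.

Székely, G. and Rizzo, M. (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference*, 143.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.*, 113.

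Zhan, H., Liu, Y., and Xia, Y. (2022). Consistency of oblique decision tree and its boosting and random forest. arXiv:2211.12653.

# Supplementary Material

## A Mathematical Details & Proofs

Every splitting hyperplane strictly separates two points of its cell, so all cells are convex bodies with nonempty interior. We reveal the active nodes one at a time, in breadth-first order. There are fewer than $n$ of them. The symbol $\mathbb E_A$ denotes expectation over the directions drawn at $A$, given the working sample and all earlier directions.

For a convex body $A$ of diameter $\ell$, choose coordinates in which the first axis is parallel to a diameter. Let $A'$ be the projection of $A$ on the other coordinates, let $B'$ be the unit ball of $\mathbb R^{d-1}$, and put
$$U_r(A)=r^{-(d-1)}\operatorname{vol}_{d-1}(A'+rB').$$

**Lemma 1.** *Let $A$ be a convex body of diameter $\ell\le1$.*

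*(a) $U_r(A)$ is nonincreasing in $r$ and is at least $c$. For $0<r\le2\ell$,*
$$c\,\ell\,U_r(A)\le rV_r(A)\le C\ell\,U_r(A).$$

*(b) If $0<w\le\rho^2$, then $U_\rho(A)^2\le CU_w(A)$.*

*(c) Let a hyperplane $H$ split $A$ into $A^-$ and $A^+$, and put $Q=A\cap H$. Then*
$$V_w(A^-)+V_w(A^+)=V_w(A)+V_w(Q).$$
*If $A^\pm$ has a point at distance at least $h$ from $H$, then $V_w(Q)\le(2dw/h)V_w(A^\pm)$.*

**Proof of Lemma 1.** (a) Translate so that $0\in A'$. Then $U_r=\operatorname{vol}_{d-1}(A'/r+B')$, which gives the first claim. The length of the chords of $A+rB$ parallel to the first axis is a concave function on $A'+rB'$, with maximum $\ell+2r$. Its integral lies between $1/d$ and $1$ times $(\ell+2r)\operatorname{vol}_{d-1}(A'+rB')$. This gives the second claim.

(b) Let $a_i\le1$ be the semiaxes of the John ellipsoid of $A'$. By John's theorem, $U_r$ is within constant factors of $\prod_i(1+a_i/r)$. Now use $(1+a_i/\rho)^2\le2(1+a_i/w)$.

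(c) The sets $A^-+wB$ and $A^++wB$ have union $A+wB$. A point within $w$ of both $y^-\in A^-$ and $y^+\in A^+$ is within $w$ of every point of the segment joining them. This segment meets $Q$, so the intersection of the two sets is $Q+wB$. This proves the identity.

Let $Q_w=(Q+wB)\cap H$. Then $\operatorname{vol}(Q+wB)\le2w\operatorname{vol}_{d-1}(Q_w)$. On the other hand, $A^\pm+wB$ contains a cone with base $Q_w$ and height at least $h$, whose volume is at least $h\operatorname{vol}_{d-1}(Q_w)/d$. ∎

The next lemma controls shallow splits. Define
$$\operatorname{Cap}_h(\theta)=\Big\{x\in A:\ \theta^\top x\ge\max_{y\in A}\theta^\top y-h\Big\}.$$
The change of variables by the gradient of the logarithmic Laplace transform is borrowed from Klartag (2006).

**Lemma 2.** *Let $A$ be a convex body of diameter at most $1$, and let $0<w\le\min(h,1)$. Then*
$$\int V_w\big(\operatorname{Cap}_h(\theta)\big)\,d\sigma(\theta)\le C\,(h/w)^{(d+1)/2}\log(2/w)\sqrt{U_w(A)} .$$

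**Proof of Lemma 2.** Put $\varphi(z)=\log\int_Ae^{z^\top x}dx$, and let $P_z$ be the law on $A$ with density proportional to $e^{z^\top x}$. Its mean is $\nabla\varphi(z)\in A$, and its covariance is $\Sigma(z)=\nabla^2\varphi(z)$.

Fix $z$ with $0<|z|\le1/h$, and put $\theta=z/|z|$. Let $b=\max_Az^\top x$ and $D_t=\{x\in A:z^\top x\ge b-t\}$. Then $\operatorname{Cap}_h(\theta)\subseteq D_1$. Contracting towards a maximizer shows that $\operatorname{vol}(D_t)\le t^d\operatorname{vol}(D_1)$ for $t\ge1$. Hence
$$\int_Ae^{z^\top x-b}\,dx=\int_0^\infty e^{-t}\operatorname{vol}(D_t)\,dt\le(1+d!)\operatorname{vol}(D_1).$$
So $P_z$ dominates a constant multiple of the uniform law on $D_1$, and therefore of the uniform law on the John ellipsoid of $D_1$. Domination $P\ge cP'$ implies $\operatorname{Cov}(P)\succeq c\operatorname{Cov}(P')$. By John's theorem, $D_1$ thus lies in a translate of $C\,\Sigma(z)^{1/2}B$, and $D_1+wB$ lies in a translate of $C(\Sigma(z)+w^2I)^{1/2}B$.

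Write $z=(z_1,z')$, and let $\Sigma'(z)$ be $\Sigma(z)$ without its first row and column. Put $J(z)=\det(\Sigma'(z)+w^2I)$. The projection of $\operatorname{Cap}_h(\theta)+wB$ on the last $d-1$ coordinates has volume at most $C\sqrt{J(z)}$.

The set $\operatorname{Cap}_h(\theta)+wB$ has diameter at most $3$, and lies in a slab of width $3h$ with normal $\theta$. Since $|\theta_1|\ge h|z_1|$, its chords parallel to the first axis have length at most $3\min(1,1/|z_1|)$. Therefore
$$\operatorname{vol}\big(\operatorname{Cap}_h(\theta)+wB\big)\le C\min(1,1/|z_1|)\sqrt{J(z)}.\tag{4}$$

For fixed $z_1$, the map $z'\mapsto\nabla_{z'}\varphi(z_1,z')+w^2z'$ is the gradient of a strictly convex function, so it is injective. Its Jacobian determinant is $J$. It sends $\{|z'|\le1/h\}$ into $A'+wB'$, because $w^2/h\le w$. Consequently,
$$\int_{|z'|\le1/h}J\,dz'\le w^{d-1}U_w(A).$$
By the Cauchy–Schwarz inequality,
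$$\int_{|z'|\le1/h}\sqrt J\,dz'\le C(w/h)^{(d-1)/2}\sqrt{U_w(A)}.$$

Now average (4) over the ball $|z|\le1/h$, under which $\theta$ has law $\sigma$. The normalization contributes $Ch^d$, and the integral over $z_1$ contributes at most $C\log(2/w)$. Dividing by $w^d$ completes the proof. ∎

**Proof of Theorem 3.1.** Set $w=c_1\rho^2\Lambda^{-p}$ and $h=4d\Lambda w$, where $c_1\in(0,1]$ is chosen below. For a node of $\mathcal S$, define
$$\Phi(A)=\big(\mu(A)/\Pi(A)\big)^{1/\Lambda}\,V_w(A).$$
Since $1/n\le\mu(A)\le1$ and $1\le\Pi(A)\le2n$, the first factor lies in $[e^{-3},1]$.

Let $A$ be active, so that its diameter exceeds $\rho$, and write $\beta=\beta(A)$. By Lemma 1(a,b) and (3),
$$c\le\sqrt{U_w(A)}\le C\frac{U_w(A)}{U_\rho(A)}\le C\frac{wV_w(A)}{\rho V_\rho(A)}\le Cc_1\Lambda^{2-p}\beta\,V_w(A).\tag{5}$$

Label the children so that $\mu(A^-)\le\mu(A)/2$. We have $2^{-1/\Lambda}\le1-1/(2\Lambda)$ and $1+\beta\ge e^{\beta/2}$. Lemma 1(c) therefore gives
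$$\Phi(A^-)+\Phi(A^+)\le\Phi(A)\,e^{-\beta/(2\Lambda)}\Big(1+\frac{\Gamma}{V_w(A)}\Big),\qquad \Gamma=V_w(Q)-\frac{V_w(A^-)}{2\Lambda}.$$

If $A^-$ has a point at distance at least $h$ from the splitting hyperplane, then $\Gamma\le0$ by Lemma 1(c). Otherwise, $Q$ lies in $\operatorname{Cap}_h(\theta)$ or $\operatorname{Cap}_h(-\theta)$ for one of the $m$ candidate directions $\theta$. Summing over these $2m$ caps and using A2, Lemma 2 and (5), we obtain
$$\mathbb E_A\Gamma\le C\Lambda^{(d+3)/2}\log(2/c_1)\sqrt{U_w(A)}\le Cc_1\log(2/c_1)\,\frac{\beta V_w(A)}{\Lambda}.$$
Here we used $\rho\ge1/n$ to bound $\log(2/w)$ by $C\Lambda\log(2/c_1)$. The constants do not depend on $c_1$, so we may fix $c_1$ such that $\mathbb E_A\Gamma\le\beta V_w(A)/(4\Lambda)$. Then
$$\mathbb E_A\big[\Phi(A^-)+\Phi(A^+)\big]\le e^{-\beta/(4\Lambda)}\Phi(A)\le\Phi(A)-\frac{\beta\,\Phi(A)}{8\Lambda}\le\Phi(A)-c,$$
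where the last step follows from (5) and $p\ge3$.

The sum of $\Phi$ over the current leaves is nonnegative and starts at $V_w(K)\le Cw^{-d}$. Each of the $N-1$ splits decreases it by at least $c$ in conditional expectation. Hence $\mathbb EN\le Cw^{-d}\le CN_\rho$. ∎

We now turn to the training error. Fix $g\in\mathcal H(s,L)$ and a smooth, even probability density $\chi$ supported in $B$. Put
$$\chi_r=r^{-d}\chi(\cdot/r),\qquad\psi=g*\chi_\rho*\chi_\rho,\qquad\varepsilon=L\rho^s .$$
Then $\psi\in\mathcal H(s,L)$ and $|\psi-g|\le2\varepsilon$.

Bounding a halfspace discrepancy from below through (2) follows Gerber et al. (2023). Here we need a version that is local to a cell.

**Lemma 3.** *Let $Z$ be a compact set of diameter $\ell\in[\rho,1]$ that contains the sample points of a node $A$. Then*
$$\Big(\int\psi\,d\nu_A\Big)^2\le C\Lambda^2\varepsilon^2\rho^{-2}\,W\,\mathcal E(A),\qquad\text{where }W=\sup_{\rho\le r\le2\ell}rV_r(Z).$$

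**Proof of Lemma 3.** Since $|\hat\chi(z)|^2\le C|z|^{-d-1}$, equation (2) gives $\int(\nu_A*\chi_r)^2dx\le Cr^{-d-1}\mathcal E(A)$. The function $\nu_A*\chi_r$ is supported in $Z+rB$. For $\rho\le r\le2\ell$, the Cauchy–Schwarz inequality therefore gives
$$\int|\nu_A*\chi_r|\,dx\le Cr^{-1}\sqrt{W\mathcal E(A)} .\tag{6}$$

Let $r_j=2^j\rho$, and let $j_0\le C\Lambda$ be the first index with $r_{j_0}\ge\ell$. Then $r_{j_0}\le2\ell$. Writing $\chi^j=\chi_{r_j}$, we have the telescoping identity
$$\psi=\sum_{0\le j<j_0}\big[g*(\chi^j-\chi^{j+1})\big]*(\chi^j+\chi^{j+1})+\big[g*\chi^{j_0}\big]*\chi^{j_0}.$$
Integrate against $\nu_A$, and move the outer convolutions onto $\nu_A$.

The $j$-th bracket in the sum is bounded by $3Lr_j^s$. In the last term, we may subtract $g(x_0)$ from the bracket, for any $x_0\in Z$, since $\nu_A$ has total mass zero. That bracket is then bounded by $3Lr_{j_0}^s$ on $Z+r_{j_0}B$. By (6) and $s\le1$,
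$$\Big|\int\psi\,d\nu_A\Big|\le CL\sum_{j\le j_0}r_j^{s-1}\sqrt{W\mathcal E(A)}\le C\Lambda L\rho^{s-1}\sqrt{W\mathcal E(A)} .\qquad∎$$

As in Klusowski and Tian (2024) and Cattaneo et al. (2024), we compare the gain of a split with the excess training error of its node. Define
$$e(A)=\frac1n\sum_{X_i^*\in A}\Big[(Y_i^*-\bar Y_A)^2-\big(Y_i^*-\psi(X_i^*)\big)^2\Big],\qquad\tilde e(A)=e(A)-\varepsilon^2\mu(A).$$
Note that $|e(A)|\le\mu(A)$ and $\tilde e(A^-)+\tilde e(A^+)=\tilde e(A)-G(A)$.

**Lemma 4.** *If $c_0$ is small enough, every active node satisfies $\beta(A)\le1$ and*
$$\mathbb E_AG(A)\ge\beta(A)\,\tilde e(A)-2k/n .$$
*Under A3, the same holds if $\beta$ in (3) is replaced by the constant $\beta_0=c_0\rho^{d_0+1}/(M\Lambda^2)$.*

**Proof of Lemma 4.** Since $V_\rho(A)\ge\operatorname{vol}(B)$, both $\beta$ and $\beta_0$ are at most $1$ for small $c_0$. For the main inequality we may assume $e(A)>0$.

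Let $\theta$ be the first candidate direction. A threshold with fewer than $k$ points on one side has $|F_\theta(t)|\le k/n$. Every other threshold divides the points as an admissible split does. Moreover, $F_\theta$ vanishes outside an interval of length $1$. Hence (1) gives
$$G(A)\ge\frac4{\mu(A)}\Big(\int F_\theta(t)^2dt-\frac{k^2}{n^2}\Big).$$
Since $\mu(A)\ge2k/n$, assumption A2 yields
$$\mathbb E_AG(A)\ge\frac{4\mathcal E(A)}{a\mu(A)}-\frac{2k}n .$$

Expanding the squares in $e(A)$ shows that $e(A)\le2\int\psi\,d\nu_A$. By Lemma 3,
$$\frac{\mathcal E(A)}{\mu(A)}\ge\frac{c\rho^2}{\Lambda^2W}\cdot\frac{e(A)^2}{\varepsilon^2\mu(A)},\qquad\text{and}\qquad\frac{e(A)^2}{\varepsilon^2\mu(A)}\ge\max\{\tilde e(A),0\}.$$
For the first claim, take $Z=A$, so that $W\le C\rho V_\rho(A)$ by Lemma 1(a). For the second, take $Z$ to be the set of sample points in $A$, so that $W\le CM\rho^{1-d_0}$ by A3. ∎

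Let $\mathcal G_j$ be the class of functions obtained from a hyperplane tree with at most $j$ leaves by assigning to each leaf either a constant in $[0,1]$ or the function $\psi$. Write $\|\cdot\|_n$ for the empirical $L^2$ norm of the working sample.

**Lemma 5.** *There are $\kappa=C\Lambda^2/n$ and an event $\Omega$ of probability at least $1-C/n$ on which, for all $j\ge1$ and $u\in\mathcal G_j$,*
$$\tfrac12\|u-f\|_n^2-j\kappa\le R(u)-R(f)\le\tfrac32\|u-f\|_n^2+j\kappa,\tag{7}$$
$$\|u-f\|^2\le16\|u-f\|_n^2+j\kappa.\tag{8}$$

**Proof of Lemma 5.** Let $\omega_i$ be the multiplicity of observation $i$ in the working sample. By Chernoff's bound and the bounded differences inequality, with probability at least $1-C/n$ we have $\max_i\omega_i\le C\Lambda$ and $n'=\#\{i:\omega_i>0\}\ge n/2$. Condition on such multiplicities. Halfspaces have VC dimension $d+1$, so trees with at most $j$ leaves, some of them marked, induce at most $n^{Cj}$ marked partitions of any $2n$ points.

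For (7), condition also on the covariates. Put $v=u-f$ and $S(v)=n^{-1}\sum_i\omega_i(Y_i-f(X_i))v(X_i)$. Then $R(u)-R(f)=\|v\|_n^2-2S(v)$. For fixed $v$, Hoeffding's inequality gives
$$\mathbb P\big(|S(v)|>t\|v\|_n\big)\le2e^{-cnt^2/\Lambda}.$$
For each marked partition, the vectors of values of $v$ lie in a linear space of dimension at most $j+1$. Take a $\frac12$-net of its unit sphere, of size at most $5^{j+1}$, and let $t^2=Cj\Lambda^2/n$. A union bound shows that, with probability at least $1-n^{-j}$, all $u\in\mathcal G_j$ satisfy
$$2|S(v)|\le4t\|v\|_n\le\tfrac12\|v\|_n^2+8t^2 .$$

For (8), we use Theorem 11.2 of Györfi et al. (2002). For a class of functions bounded by $1$ and the empirical norm $\|\cdot\|'$ of $n'$ i.i.d. points, it states that
$$\mathbb P\big(\exists v:\|v\|>2\|v\|'+t\big)\le3\,\mathcal N e^{-n't^2/288},$$
where $\mathcal N$ bounds the empirical $L^2$ covering numbers on $2n'$ points at radius $\sqrt2\,t/24$. Apply this to $\mathcal G_j-f$ and the observations with $\omega_i>0$, taking $t^2=Cj\Lambda/n$. Rounding the leaf values to multiples of $1/n$ gives $\mathcal N\le n^{C'j}$, so the probability is at most $n^{-j}$ when $C$ is large. Since $(\|v\|')^2\le2\|v\|_n^2$, inequality (8) follows. Finally, sum the failure probabilities over $j$. ∎

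**Lemma 6.** *Let $u_{\mathcal S}$ equal $\bar Y_A$ on each leaf $A$ of $\mathcal S$. For either choice of $\beta$ in Lemma 4,*
$$\mathbb E\big[R(u_{\mathcal S})-R(f)\big]\le C\Delta,\qquad\text{where }\Delta=\|g-f\|^2+\varepsilon^2+\frac{k+\Lambda^2}{n}\,\mathbb EN .$$

**Proof of Lemma 6.** All sums are over leaves of $\mathcal S$, and $x_+$, $x_-$ denote positive and negative parts. Put $D=\|\psi-f\|_n^2$. Then
$$\mathbb ED=\mathbb E[R(\psi)-R(f)]=\|\psi-f\|^2\le C\Delta .$$
Since $R(u_{\mathcal S})-R(\psi)=\sum e(A)$, it suffices to bound $\mathbb E\sum e(A)$. We always have $\sum|e(A)|\le1$, so the complement of $\Omega$ contributes at most $C/n\le C\Delta$ in the first two steps.

*Step 1: negative excess.* Let $u$ equal $\bar Y_A$ on the leaves with $e(A)<0$, and $\psi$ elsewhere. Applying (7) to $u$ and to $\psi$ gives, on $\Omega$,
$$\sum e(A)_-=R(\psi)-R(u)\le\tfrac32D+2N\kappa .$$
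Hence $\mathbb E\sum\tilde e(A)_-\le C\Delta$.

*Step 2: leaves of types (i) and (ii).* In each such leaf, choose a sample point $x_A$ of largest multiplicity. Let $u$ equal $\psi(x_A)$ on these leaves, and $\psi$ elsewhere. Then $\|u-\psi\|_n^2\le\varepsilon^2+2kN/n$. Since $\bar Y_A$ is the best constant on $A$, inequality (7) gives, on $\Omega$,
$$\sum_{\text{(i) or (ii)}}e(A)\le R(u)-R(\psi)\le3D+3\varepsilon^2+\frac{6kN}n+2N\kappa .$$
The right side has expectation at most $C\Delta$.

*Step 3: the remaining leaves.* Track the sum of $\Pi(A)\tilde e(A)$ over the current leaves, which starts at $\tilde e(K)\le1$. Splitting an active node $A$ changes it by
$$\Pi(A)\big[(1+\beta(A))(\tilde e(A)-G(A))-\tilde e(A)\big]\le\Pi(A)\big[\beta(A)\tilde e(A)-G(A)\big].$$
By Lemma 4 and $\Pi(A)<n$, this change has conditional expectation at most $2k$. Therefore
$$\mathbb E\sum\frac{\Pi(A)}n\,\tilde e(A)\le\frac{1+2k\,\mathbb EN}n\le C\Delta .$$
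The weight $\Pi(A)/n$ lies in $[0,2]$ on every leaf, and is at least $1$ on leaves of type (iii). Thus
$$\sum_{\text{(iii)}}\tilde e(A)_+\le\sum\frac{\Pi(A)}n\,\tilde e(A)+2\sum\tilde e(A)_- .$$
By Step 1, the right side has expectation at most $C\Delta$. Adding Step 2 and $\sum\varepsilon^2\mu(A)=\varepsilon^2$ completes the proof. ∎

**Proof of Theorem 3.2.** By Jensen's inequality, it suffices to consider one tree. If its predictor $u$ has $j$ leaves, then (7) and (8) give
$$\|u-f\|^2\le32\big(R(u)-R(f)\big)+33j\kappa+33\cdot\mathbf 1_{\Omega^c}.$$

(a) The unpruned tree refines $\mathcal S$, so $R(u)\le R(u_{\mathcal S})$. It also has $j\le n/k$. Lemma 6 gives
$$\mathbb E\|\hat f_k-f\|^2\le C\Big(\|g-f\|^2+\varepsilon^2+\frac{\Lambda^2k\,\mathbb EN}n+\frac{\Lambda^2}k\Big).\tag{9}$$

(b) We may assume that $\lambda\ge2\kappa$, since the remaining values of $n$ are bounded by a constant. The subtree $\mathcal S$ competes in the pruning, so $R(u)+\lambda j\le R(u_{\mathcal S})+\lambda N$. Lemma 6 with $k=1$ gives
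$$\mathbb E\|\hat f_{\rm pr}-f\|^2\le C\Big(\|g-f\|^2+\varepsilon^2+\frac{\Lambda^3\,\mathbb EN}n\Big).\tag{10}$$

Both parts now follow from Theorem 3.1. ∎

**Proof of Theorem 3.3.** Apply Theorem 3.2 with $g=f$. For (a), take $\rho^2=\Lambda^pn^{-1/(d+2s)}$, so that $N_\rho=n^{d/(d+2s)}$. For (b), take $\rho^2=\Lambda^pn^{-1/(d+s)}$, so that $N_\rho=n^{d/(d+s)}$. In both cases $\rho\ge1/n$. If $\rho>1$, the claimed bound exceeds $1$ and is trivial. ∎

**Proof of Theorem 3.4.** Define $\mathcal S$ using $\beta_0$. Inequalities (9) and (10) remain valid, so only $\mathbb EN$ needs a new bound. We track pairs of small balls, as in Dasgupta and Freund (2008).

By (iii), active nodes have depth less than $T=2\Lambda/\beta_0$. Put $w=\rho/(4T)$, and cover the support by at most $Mw^{-d_0}$ balls of radius $w$. By (i), each active node contains sample points from two balls whose centers $x$ and $y$ satisfy $|x-y|\ge\rho/2$.

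Fix such a pair of balls. Both children of a node can contain points from both balls only if the hyperplane meets both. This requires $|\theta^\top(x-y)|\le2w$ for some candidate $\theta$, which has conditional probability at most $Cw/\rho\le C/T$. So at any depth below $T$, the expected number of nodes containing points from both balls is at most $(1+C/T)^T\le e^C$. Summing over depths and pairs,
$$\mathbb EN\le CTw^{-2d_0}\le C\Lambda^{6d_0+3}\rho^{-q}.$$

Take $g=f$, with $\rho=\Lambda^{3/2}n^{-1/(q+4s)}$ in (9) and $\rho=\Lambda^{3/2}n^{-1/(q+2s)}$ in (10). The case $\rho>1$ is again trivial. Since $3q/2\ge6d_0+6$, both claims follow. ∎
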